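\documentclass[onecolumn,11pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bbm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{On the Worst-case Cost of Short-term Fairness in Multi-user Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scheduler which must meet the temporal demands of its users within $s$ time-slots generally earns less than one which meets them only in the long run. The existing bound on this loss for multi-user systems grows with the number of user groups, and it is void as soon as one demand is tight. In this work, the worst-case loss is studied for nonnegative utilities which are independent and identically distributed over time, with at most $N$ active users per slot. A scheduler is proposed whose loss is bounded without any slack, provided that the demands amount to whole numbers of slots. In particular, if each of $n\geq 2N$ users must be active in exactly $k=sN/n$ slots, the relative loss is at most $(\sqrt{2\ln N}+4)/\sqrt{k}$, however large $n$ is. Furthermore, a converse is proved for equality demands which sum to $N$ and are at most $1/2$. For all such demands, the two bounds determine the worst-case loss up to universal constants. For equal demands, they determine it up to a factor $1+o(1)$ as $N$ and $k$ grow at arbitrary relative rates.
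\end{abstract}

\section{Introduction}

An opportunistic scheduler raises the utility of a cell by serving users when their channels are good. Temporal fairness limits this freedom by prescribing how often each user is served \cite{liu}. Delay-sensitive traffic needs the prescription to hold over a short window \cite{kulkarni}, which leaves less time to wait for good channels. It is natural to ask how long the window must be for this restriction to cost little.

Shahsavari, Shirani and Erkip \cite{source} posed this question for a cell with $n$ users, of which at most $N$ are active at a time. The long-term optimal utility $U^*$ is attained by a threshold based strategy (TBS) \cite{noma}. They constructed an augmented TBS (ATBS) which is fair over a window of $s$ slots, and later adapted it to full-duplex cells with Khojastepour \cite{duplex}. Their main result \cite[Theorem 4]{source} bounds the fraction of $U^*$ which the ATBS retains from below by
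\begin{align}
1-\frac{m}{4s\epsilon^2}.
\label{Eq:Old}
\end{align}
Here $m=\sum_{r\leq N}\binom{n}{r}$ is the number of user groups, and $\epsilon$ is the least slack of the optimal temporal shares in the demands and in the limit of $N$ active users. The bound is informative only if $s>m$. It says nothing if a demand is tight or if all $N$ places are always used, since then $\epsilon=0$. In particular, it does not apply when fairness changes the long-term optimum.

The closest other results concern online packing, where there are only upper demands. If each request uses at most $N$ resources and each capacity is at least $k$, Kesselheim et al.\ \cite{kesselheim} obtain a relative loss of $O(\sqrt{\ln(2N)/k})$ against the hindsight optimum, even in the random-order model. Lower bounds of this order are given in \cite{agrawal,devanur}. Explicit constants are known for $N=1$ \cite{alaei}, and integrality gaps for small $k$ are studied in \cite{bansal}. Packing algorithms may discard a request at no cost to the others. A fully loaded fair scheduler cannot do so: each refused slot must be given to other users, which consumes their quotas and may cause further refusals. The algorithms of \cite{devanur,agrawaldevanur} allow lower demands, but meet them only approximately and pay the logarithm of the total number of constraints. A different line of work obtains faster rates for a fixed distribution under regularity conditions, with constants which depend on the distribution \cite{bray,jiang,chen}. Our concern is the guarantee which holds for all distributions.

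In this work, we replace \eqref{Eq:Old} by bounds which contain neither $m$ nor $\epsilon$. Utilities are assumed to be nonnegative, integrable, and independent and identically distributed (i.i.d.) over time, and demands are assumed to be multiples of $1/s$.
\begin{itemize}
\item We give a scheduler with relative loss at most $\Phi+4/\sqrt{\kappa}$, where $\Phi\leq\sqrt{2\ln N/\kappa}$ and $\kappa$ are explicit functions of $s$ and the optimal shares (Theorem \ref{Th:Main}). We also give a bound which depends only on the demands (Theorem \ref{Th:Free}).
\item Suppose that user $i$ must be active in exactly $k_i$ slots, where $1\leq k_1\leq\cdots\leq k_n\leq s/2$ and $\sum_i k_i=Ns$. We show that the coefficient of $\Phi$ cannot be lowered (Theorem \ref{Th:Conv}), and that the worst-case relative loss has the order of
\[
\min\Big\{1,\ \max_{j\leq N}\sqrt{\ln(2j)/k_j}\Big\}.
\]
\item If in addition all $k_i$ equal $k$, we find the loss asymptotically as $N,k\to\infty$ (Corollary \ref{Cor:Sharp}). It is $(1+o(1))\sqrt{2(1-N/n)\ln N/k}$ when $k/\ln N\to\infty$. We are not aware of an earlier determination of this constant, even for packing (Remark \ref{Rem:Pack}).
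\end{itemize}

Our scheduler keeps the feasibility test of the ATBS and changes what is done when the test fails. It then serves users in proportion to their remaining quotas. Such proportional rules are familiar from re-solving heuristics \cite{jasin} and online metric matching \cite{gupta}. The main step of the analysis shows that a refused slot harms a user about as much as one additional ordinary slot. The converse uses random bundles of users, in the spirit of \cite{agrawal,devanur}, together with Cram\'er's exponential tilting. The maximum over $j$ above has the same form as the expected maximum of independent Gaussian variables with unequal variances \cite{vanhandel}.

Section \ref{Sec:Not} fixes notation and Section \ref{Sec:Form} states the model. The converse is proved in Section \ref{Sec:Lim}, and the scheduler is analyzed in Section \ref{Sec:Scheme}. Section \ref{Sec:Rate} combines the two, and Section \ref{Sec:Conc} lists what remains open.

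\section{Notation}
\label{Sec:Not}

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The binary relative entropy in nats is $D(\cdot\|\cdot)$. The relation $f\asymp g$ means that $f/g$ lies between two positive universal constants. For $Y\sim\Bin(h,p)$ with mean $\mu$ and variance $\nu$, we use the standard bounds
\begin{align}
&P(Y\leq\mu-a)\leq e^{-a^2/(2\mu)},\qquad P(|Y-\mu|>\eta\mu)\leq 2e^{-\eta^2\mu/3},
\label{Eq:Chernoff}\\
&\E(Y-\mu)^4\leq 3\nu^2+\nu,\qquad P(Y=k)\geq \frac{e^{-hD(k/h\|p)}}{h+1},
\label{Eq:Binom}
\end{align}
where $a>0$, $0<\eta\leq1$ and $k\in\{0,\dots,h\}$. Since $e^{1-1/a}\leq a$, we also have
\begin{align}
e^{-y/a}\leq ae^{-y}\qquad\text{for }y\geq1,\ 0<a\leq1.
\label{Eq:Elem}
\end{align}

Let numbers $x_i\in[0,1]$ have an integer sum $r$. Place half-open intervals of lengths $x_i$ end to end, and select those which contain a point of a uniformly shifted copy of $\mathbb{Z}$. This selects exactly $r$ indices, and index $i$ is selected with probability $x_i$. The procedure is called \emph{systematic sampling} \cite{madow}.

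\section{Problem Formulation}
\label{Sec:Form}

We use the homogeneous model of \cite{source} and write $N\leq n$ for its $N_{max}$. A \emph{virtual user} is a set $\mathcal{V}\subseteq[n]$ with $|\mathcal{V}|\leq N$.

\begin{Definition}[\bf Performance Vector]
Activating $\mathcal{V}$ in slot $t$ yields the utility $R_{\mathcal{V},t}\geq0$. The vectors $R_t=(R_{\mathcal{V},t})_{\mathcal{V}}$ are i.i.d., with a joint density and finite means. The entries of one vector may be arbitrarily dependent.
\end{Definition}

User $i$ has demands $0\leq\underline{w}_i\leq\overline{w}_i\leq1$. The set of admissible share vectors
\[
\mathcal{W}=\Big\{w:\ \underline{w}_i\leq w_i\leq\overline{w}_i\ \text{for } i\in[n],\ \ \sum\nolimits_i w_i\leq N\Big\}
\]
is assumed to be nonempty.

\begin{Definition}[\bf $s$-Scheduler]
An $s$-scheduler activates a virtual user in each slot $t\in[s]$, using $R_1,\dots,R_t$ and private randomness. With probability one, each user $i$ must be active in at least $s\underline{w}_i$ and at most $s\overline{w}_i$ slots. The supremum of the expected utility per slot over all $s$-schedulers is denoted by $U_s^*$.
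\end{Definition}

\begin{Definition}[\bf Long-term Utility]
A stationary rule chooses a virtual user $\mathcal{X}$ from one performance vector and private randomness. Its shares are $P(i\in\mathcal{X})$, $i\in[n]$. The long-term utility $U^*$ is the maximum of $\E R_{\mathcal{X}}$ over the rules whose share vector lies in $\mathcal{W}$.
\end{Definition}

The maximum is attained by weak-$*$ compactness. We fix an optimal rule, such as the TBS of \cite{noma}, and denote its share vector by $w^*$. Observing an $s$-scheduler in a uniformly random slot gives a stationary rule, so $U_s^*\leq U^*$.

\begin{Definition}[\bf Worst-case Loss]
For given $n$, $N$, demands and feasible window-length $s$, let
\[
\Delta_s=\sup\,(1-U_s^*/U^*),
\]
where the supremum is over all distributions of the performance vector.
\end{Definition}

Our bounds are expressed through the following exponent. It governs the probability that a user who is served with probability $v$ in each slot exhausts a quota of $sv$ slots while a fraction $\delta$ of the window remains. For $0<v<1$ and $0\leq\delta\leq1$, put
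\[
I_v(\delta)=(1-\delta)\,D\Big(\frac{v}{1-\delta}\,\Big\|\,v\Big)\quad\text{if }\delta\leq1-v,
\]
and $I_v(\delta)=\infty$ otherwise. For $L\geq0$, put
\[
\delta_s(v,L)=\max\{\delta\in[0,1-v]:\ sI_v(\delta)\leq L\}.
\]

\begin{Definition}[\bf Critical Fraction]
\label{Def:Phi}
Given $w\in\mathcal{W}$, represent the unused places by $N$ dummy users, each with share $1-\frac1N\sum_{i\in[n]}w_i$, so that all shares sum to $N$. A real or dummy user is called free if its share lies in $(0,1)$. Let $v_1\leq\cdots\leq v_{n'}$ be the numbers $\min\{w_i,1-w_i\}$ of the free users, and let $N'=\min\{N,n'\}$. Define
\[
\kappa(w)=sv_1,\qquad \Phi(w)=\max_{j\leq N'}\delta_s(v_j,\ln j).
\]
If no user is free, set $\kappa(w)=\infty$ and $\Phi(w)=0$.
\end{Definition}

\section{Limits of Short-term Schedulers}
\label{Sec:Lim}

In this section, we record the properties of $I_v$ which are needed later. We then construct distributions on which every scheduler loses nearly the critical fraction.

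\subsection{Properties of the Exponent}

Write $M_v=M_v(\theta)=1+v(e^\theta-1)$. For $v\in[0,1]$, convexity gives $M_v\geq e^{\theta v}$.

\begin{Proposition}
\label{Prop:I}
The following hold for $0<v<1$ and $0\leq\delta\leq1$.
\begin{enumerate}
\item[(i)] $I_v(\delta)=\sup_{\theta\geq0}\{\theta v-(1-\delta)\ln M_v(\theta)\}$.
\item[(ii)] $I_v(\delta)=\frac{v\delta^2}{2(1-v)}\Gamma(v,\delta)$, where $\Gamma\in[1,\infty]$ is nondecreasing in both arguments. If $v\leq\frac12$ and $\delta<\frac12$, then $\Gamma(v,\delta)\leq\frac{1}{(1-\delta)(1-2\delta)}$.
\item[(iii)] If $\delta\geq\delta_s(v,L)+y$ with $y>0$, then $\sqrt{sI_v(\delta)}\geq\sqrt{L}+y\sqrt{sv/2}$.
\item[(iv)] $\delta_s(v,L)\leq\sqrt{2(1-v)L/(sv)}$. If $v\leq\frac12$, then $\delta_s(v,L)\geq\min\{\frac14,\sqrt{3L/(8sv)}\}$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Part (i) is the variational formula for the Bernoulli rate function. Differentiation gives $I_v(0)=I_v'(0)=0$ and $I_v''(y)=v/((1-y)(1-v-y))$. Hence, for $\delta\leq1-v$,
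\begin{align}
I_v(\delta)=\int_0^\delta\frac{v(\delta-y)\,dy}{(1-y)(1-v-y)}.
\label{Eq:Int}
\end{align}
Substituting $y=\delta x$ gives (ii) with
\[
\Gamma(v,\delta)=\int_0^1\frac{2(1-x)\,dx}{(1-\delta x)\big(1-\frac{\delta x}{1-v}\big)},
\]
and with $\Gamma=\infty$ for $\delta>1-v$. In (iii) we may assume $\delta\leq1-v$. Then $\delta_0=\delta_s(v,L)$ is less than $1-v$, so $sI_v(\delta_0)=L$. The claim follows from $\delta\sqrt{\Gamma(v,\delta)}\geq\delta_0\sqrt{\Gamma(v,\delta_0)}+y$. Part (iv) follows from $\Gamma\geq1$, and from $\Gamma\leq\frac83$ for $v\leq\frac12$ and $\delta\leq\frac14$.
\end{proof}

\subsection{Lower Bounds on the Worst-case Loss}

Throughout this subsection, we consider equality demands which fill the system:
\begin{align}
\underline{w}=\overline{w}=w,\qquad 0<w_1\leq\cdots\leq w_n\leq\tfrac12,\qquad \sum\nolimits_iw_i=N,\qquad k_i=sw_i\in\mathbb{N}.
\label{Eq:Full}
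\end{align}
Here $\kappa(w)=k_1$ and $\Phi(w)=\max_{j\leq N}\delta_s(w_j,\ln j)$. In the hard distributions, a slot has value only if a particular group of users is served together.

\begin{Definition}[\bf Request Model]
Let $\mathcal{S}$ be a set of at most $N$ users. A request model on $\mathcal{S}$ is a random pair $(\mathcal{G},H)$, consisting of a group $\mathcal{G}\subseteq\mathcal{S}$ and a bounded value $H\geq0$, such that $\E H>0$ and $P(i\in\mathcal{G})=w_i$ for $i\in\mathcal{S}$. Given $s$ independent copies, $\Lambda$ denotes the least total value of the copies which must be deleted so that each $i\in\mathcal{S}$ lies in at most $k_i$ of the remaining groups.
\end{Definition}

\begin{Proposition}
\label{Prop:Req}
Every request model satisfies $\Delta_s\geq\E\Lambda/(s\E H)$.
\end{Proposition}

\begin{proof}
Let $R_{\mathcal{V}}=H\one_{\{\mathcal{G}\subseteq\mathcal{V}\}}$. Given $\mathcal{G}$, put $x_i=w_i(N-|\mathcal{G}|)/(N-\E|\mathcal{G}|)$ for $i\notin\mathcal{S}$. Since $\E|\mathcal{G}|\leq N/2$, we have $x_i\leq2w_i\leq1$. Moreover, the $x_i$ sum to $N-|\mathcal{G}|$. The rule which activates $\mathcal{G}$ together with a systematic sample for these $x_i$ has share vector $w$. Hence $U^*=\E H$.

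Under an $s$-scheduler, the slots whose groups are served respect all quotas. Therefore $sU_s^*\leq s\E H-\E\Lambda$. Finally, add independent uniform noise on $[0,\eta]$ to each utility. This produces a joint density and changes $U^*$ and $U_s^*$ by at most $\eta$. Letting $\eta\to0$ proves the claim.
\end{proof}

We treat small and large quotas separately. For small quotas, independent random groups suffice, because no large collection of them can be served.

\begin{Proposition}
\label{Prop:Short}
For each $\gamma\in(0,\frac12)$ there is $j_0=j_0(\gamma)$ with the following property. If $j_0\leq j\leq N$ and $k_j\leq(\ln j)^9$, then
\[
\Delta_s\geq(1-\gamma)\,\delta_s(w_j,\ln j)-1/k_j.
\]
\end{Proposition}

\begin{proof}
Put $L=\ln j$, $\delta=\delta_s(w_j,L)$ and $\delta'=(1-\gamma)\delta$. Let
\[
p=\max\{w_j,\gamma^2\},\qquad \pi=w_j/p,\qquad \sigma=s\pi=k_j/p.
\]
Then $2k_j\leq\sigma\leq L^9/\gamma^2$ and $\delta'\leq1-p$. We first check that
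\begin{align}
\sigma I_p(\delta')\leq(1-\gamma)L.
\label{Eq:Exp}
\end{align}
Proposition \ref{Prop:I}(ii) gives $sI_{w_j}(\delta')\leq(1-\gamma)^2L$, which settles the case $p=w_j$. If $p=\gamma^2$, then for $y\leq\delta'\leq1-\gamma$ we have $1-p-y\geq(1-\gamma)(1-y)\geq(1-\gamma)(1-w_j-y)$. Since $\sigma p=sw_j$, Equation \eqref{Eq:Int} yields $\sigma I_p(\delta')\leq sI_{w_j}(\delta')/(1-\gamma)$, and \eqref{Eq:Exp} follows.

Take $\mathcal{S}=[j]$. With probability $\pi$ a slot is \emph{valuable}: $H=1$, and the users $i\in\mathcal{S}$ join $\mathcal{G}$ independently with probabilities $p_i=k_i/\sigma\in[1/\sigma,p]$. Otherwise $(\mathcal{G},H)=(\emptyset,0)$. This is a request model with $s\E H=\sigma$.

Let $h=\lceil(1-\delta')\sigma\rceil\geq k_j$. If $h>\sigma$, then $\delta'<1/\sigma$ and there is nothing to prove. Otherwise,
\[
hD(k_i/h\|p_i)=\sigma I_{p_i}(1-h/\sigma)\leq\sigma I_p(\delta').
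\]
By \eqref{Eq:Binom} and \eqref{Eq:Exp},
\[
P\big(\Bin(h+1,p_i)>k_i\big)\geq p_i\,P\big(\Bin(h,p_i)=k_i\big)\geq\frac{j^{\gamma-1}}{2\sigma^2}.
\]
Let $\mathcal{E}$ be the event that some $h+1$ valuable slots together respect all quotas in $\mathcal{S}$. The users are independent given the valuable slots, so
\[
P(\mathcal{E})\leq\binom{s}{h+1}\pi^{h+1}e^{-j^\gamma/(2\sigma^2)}\leq e^{\sigma-j^\gamma/(2\sigma^2)}.
\]
If $Y$ is the number of valuable slots, then $Y-\Lambda\leq h+Y\one_{\mathcal{E}}$. Since $\sigma\leq L^9/\gamma^2$, we have $\E(Y\one_{\mathcal{E}})\leq\sqrt{2\sigma^2P(\mathcal{E})}\leq1$ for large $j$. Thus $\E\Lambda\geq\sigma-h-1\geq\delta'\sigma-2$, and Proposition \ref{Prop:Req} completes the proof.
\end{proof}

For very large quotas, a scheduler could wait for rare groups which contain unusually many overloaded users, and refuse only those. We prevent this by using a short list of groups.

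\begin{Proposition}
\label{Prop:Long}
For each $\gamma\in(0,\frac12)$ there is $j_0=j_0(\gamma)$ with the following property. If $j_0\leq j\leq N$ and $(\ln j)^9<k_j\leq k_1\ln j$, then
\[
\Delta_s\geq(1-2\gamma)\sqrt{2(1-w_j)\ln j/k_j}.
\]
\end{Proposition}

\begin{proof}
Put $L=\ln j$. All $o(1)$ terms refer to $j\to\infty$ with $\gamma$ fixed, and are uniform in the other parameters.

\emph{Step 1: The model.} The shares $w_1,\dots,w_j$ lie in $[w_j/L,w_j]$. This range is covered by at most $L^2$ intervals whose endpoints have ratio $1+1/L$. Hence there is $\mathcal{S}\subseteq[j]$ with $|\mathcal{S}|\geq j/L^2$ whose shares lie in $[w_0,(1+1/L)w_0]$, where $w_0$ is the smallest of them. Set
\[
k_0=sw_0,\quad p=\max\{w_0,1/L\},\quad \pi=(1-2/L)w_0/p,\quad \sigma=s\pi,\quad d=\lceil L^7\rceil.
\]
Then $L^8\leq k_0\leq k_j$ and $k_0\leq\sigma\leq Lk_0$.

Draw a \emph{design} of independent Bernoulli$(p)$ variables $\xi_{i\ell}$, $i\in\mathcal{S}$, $\ell\in[d]$. Call it valid if $|\sum_\ell\xi_{i\ell}-dp|\leq dp/L$ for every $i$. By \eqref{Eq:Chernoff}, this fails with probability at most $2je^{-L^4/3}=o(1)$. For a valid design, the numbers $w_i'=\frac{\pi}{d}\sum_\ell\xi_{i\ell}$ satisfy $0\leq w_i-w_i'\leq4w_0/L$. A slot is then of one of three kinds.
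\begin{itemize}
\item For each $\ell\in[d]$, it has \emph{type} $\ell$ with probability $\pi/d$. Then $H=1$ and $\mathcal{G}=\{i:\xi_{i\ell}=1\}$.
\item It is a \emph{premium} slot with probability $4w_0/L$. Then $H=1/p$, and user $i$ joins $\mathcal{G}$ independently with probability $(w_i-w_i')/(4w_0/L)$.
\item Otherwise $(\mathcal{G},H)=(\emptyset,0)$.
\end{itemize}
Since $\pi+4w_0/L\leq1$, this is a request model, and
\begin{align}
s\E H=(1+2/L)\,k_0/p.
\label{Eq:Value}
\end{align}
We generate the kinds of the $s$ slots independently of the design.

\emph{Step 2: Typical arrivals.} Let $\sigma/d+Z_\ell$ be the number of slots of type $\ell$. With probability $1-o(1)$,
\begin{align}
\max_\ell|Z_\ell|\leq\frac{\sqrt{k_0}}{L},\qquad p\Big|\sum_\ell Z_\ell\Big|\leq L^{1/4}\sqrt{k_0},\qquad \sum_\ell Z_\ell^2=(1+o(1))\sigma.
\label{Eq:Typ}
\end{align}
Indeed, $\E Z_\ell^4\leq4(\sigma/d)^2$ by \eqref{Eq:Binom}, so the first bound fails with probability at most $4L^6/d$. The second follows from $\mathrm{Var}(\sum_\ell Z_\ell)\leq\sigma\leq k_0/p$.

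For the third, write $Z=\sum_t\zeta_t$, where $\zeta_t\in\mathbb{R}^d$ is the centered indicator vector of the type of slot $t$. We have $\|\zeta_t\|\leq2$ and $\E\|\zeta_t\|^2=\pi(1-\pi/d)$, and the covariance matrix of $\zeta_t$ has eigenvalues at most $\pi/d$. So $\sum_t\|\zeta_t\|^2$ has mean $(1-o(1))\sigma$ and variance at most $4\sigma$, while $\sum_{t\neq t'}\langle\zeta_t,\zeta_{t'}\rangle$ has mean zero and variance at most $2\sigma^2/d$. Chebyshev's inequality gives the claim.

\emph{Step 3: Weights on the overloaded users.} Fix $Z$ satisfying \eqref{Eq:Typ}, and use the randomness of the design. The variables $A_i=\sum_\ell(\xi_{i\ell}-p)Z_\ell$ are i.i.d., with mean zero and variance
\[
\beta^2=p(1-p)\sum\nolimits_\ell Z_\ell^2=(1+o(1))(1-p)k_0.
\]
Let $\psi(u)=\ln\E e^{uA_i}$ and $\theta=(1-\gamma)\sqrt{2L}/\beta$. Then $\theta\max_\ell|Z_\ell|=O(L^{-1/2})$.

For $u\in[0,\theta]$, tilting by $e^{uA_i-\psi(u)}$ keeps the $\xi_{i\ell}$ independent and multiplies the odds of $\xi_{i\ell}=1$ by $e^{uZ_\ell}=1+o(1)$. Hence $\psi''(u)=(1+o(1))\beta^2$ on this interval, and
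\[
\psi'(\theta)=(1+o(1))\theta\beta^2,\qquad \psi(\theta)=(1+o(1))\theta^2\beta^2/2.
\]
Define
\[
\omega_i=e^{\theta A_i-\psi(\theta)}\,\one_{\{|A_i-\psi'(\theta)|\leq L^{1/4}\beta\}}.
\]
Chebyshev's inequality under the tilted distribution gives $1-o(1)\leq\E\omega_i\leq1$. The estimate of the odds gives $\E(\omega_i\xi_{i\ell})\leq(1+o(1))p$. Also $\omega_i\leq j^{(1-\gamma)^2+o(1)}\leq j^{1-\gamma}$.

Consequently, the averages of $\omega_i$ and of $\omega_i\xi_{i\ell}$ over $i\in\mathcal{S}$ have variances at most $L^2j^{-\gamma}$. All $d+1$ averages are within $L^{-2}=o(p)$ of their means, except with probability at most $(d+1)L^6j^{-\gamma}=o(1)$. In that case $\sum_i\omega_i>0$ and
\begin{align}
\sum_{i\in\mathcal{S}}\omega_i\xi_{i\ell}\leq(1+o(1))\,p\sum_{i\in\mathcal{S}}\omega_i\qquad\text{for every }\ell\in[d].
\label{Eq:Spread}
\end{align}

\emph{Step 4: The loss.} For a valid design, the number of premium groups containing $i$ is binomial with mean $s(w_i-w_i')\leq4k_0/L$. By \eqref{Eq:Chernoff}, with probability at least $1-1/j$, none of these numbers falls more than $4\sqrt{k_0}$ below its mean. When all the above events hold, every user with $\omega_i>0$ lies in at least
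\[
k_i+A_i+p\sum\nolimits_\ell Z_\ell-4\sqrt{k_0}\geq k_i+a
\]
groups, where $a=(1-\gamma-o(1))\sqrt{2L(1-p)k_0}$.

Suppose that deleting $y_\ell$ slots of each type $\ell$ and $y_0$ premium slots restores all quotas. Then $\sum_{\ell\in[d]}\xi_{i\ell}y_\ell+y_0\geq a$ whenever $\omega_i>0$. Averaging with the weights $\omega_i$ and using \eqref{Eq:Spread} gives
\[
(1+o(1))\,p\sum_{\ell\in[d]}y_\ell+y_0\geq a.
\]
The deleted value is $\sum_{\ell\in[d]}y_\ell+y_0/p$, so $\Lambda\geq(1-o(1))a/p$.

With probability $1-o(1)$, the design is valid and this bound holds. Hence there is a valid design for which the bound holds with probability $1-o(1)$. Proposition \ref{Prop:Req} and \eqref{Eq:Value} give $\Delta_s\geq(1-\gamma-o(1))\sqrt{2L(1-p)/k_0}$. The proposition follows since $k_0\leq k_j$ and $1-p\geq(1-1/L)(1-w_j)$.
\end{proof}

The two constructions together give the converse.

\begin{Theorem}
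\label{Th:Conv}
For every $\gamma\in(0,1)$ there is a constant $C_\gamma$, depending only on $\gamma$, such that every setup satisfying \eqref{Eq:Full} has
\[
\Delta_s\geq\max\Big\{\frac{1}{\sqrt{40k_1}},\ \ (1-\gamma)\Phi(w)-\frac{C_\gamma}{\sqrt{k_1}}\Big\}.
\]
\end{Theorem}

\begin{proof}
Let $(\mathcal{G},H)=(\{1\},1)$ with probability $w_1$, and $(\emptyset,0)$ otherwise. Then $\Lambda=(Y-k_1)^+$, where $Y\sim\Bin(s,w_1)$ has mean $k_1$ and variance $\nu\geq k_1/2\geq1/2$. By H\"older's inequality and \eqref{Eq:Binom},
\[
2\E\Lambda=\E|Y-k_1|\geq\frac{\nu^{3/2}}{(\E(Y-k_1)^4)^{1/2}}\geq\sqrt{\nu/5}\geq\sqrt{k_1/10}.
\]
This proves the first bound.

For the second, let $j$ attain the maximum in $\Phi(w)$, and let $j_0\geq3$ serve in Propositions \ref{Prop:Short} and \ref{Prop:Long} with $\gamma/2$ in place of $\gamma$. If $j<j_0$ or $k_j>k_1\ln j$, then Proposition \ref{Prop:I}(iv) gives $\Phi(w)\leq\sqrt{2\ln j_0/k_1}$, and the bound is trivial with $C_\gamma=\sqrt{2\ln j_0}$. Otherwise, it follows from Proposition \ref{Prop:Short}, or from Propositions \ref{Prop:Long} and \ref{Prop:I}(iv).
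\end{proof}

\section{Multi-user Scheduling Strategy}
\label{Sec:Scheme}

In this section, we construct a scheduler which matches Theorem \ref{Th:Conv} and applies to general demands. Recall that the ATBS maximizes $R_{\mathcal{V},t}+\sum_{i\in\mathcal{V}}\lambda_i$ over the virtual users after whose activation the demands can still be met, where $\lambda$ is an optimal threshold vector. The following example shows that this rule has to be changed, because it can direct all refused slots to one valuable user.

\begin{Example}
\label{Ex:ATBS}
Let $N=1$ and $s=kn$, with $k$ fixed and all demands equal to $1/n$. In each slot, a favorite user $F$ is drawn uniformly. Let $R_\emptyset=0$, $R_{\{1\}}=1+n^2\one_{\{F=1\}}$, and $R_{\{i\}}=2\one_{\{F=i\}}$ for $i\geq2$, and add independent uniform noise on $[0,\frac12]$ to each utility. Zero thresholds always select $F$, so they are optimal and $U^*\geq n$. With these thresholds, the ATBS serves $F$ if it can, and otherwise serves user $1$ if it can.

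Fix $\eta\in(0,1)$. The number of users who are favorites more than $k$ times in the first $\lfloor\eta s\rfloor$ slots has mean $\Theta(n)$, and variance $O(n)$ by the Efron--Stein inequality. Each such user causes a refusal. So the quota of user $1$ is exhausted by then with probability $1-o(1)$, and the ATBS earns at most $\frac52+(\eta+o(1))n$ per slot. Since $\eta$ is arbitrary, its fraction of $U^*$ tends to zero as $n\to\infty$. Theorem \ref{Th:Main} below retains the fraction $1-4/\sqrt{k}$.
\end{Example}

The proposed strategy spreads the refused slots over all users. From now on, users include the dummies of Definition \ref{Def:Phi}, whose activation has no effect on the utility.

\begin{Definition}[\bf Proportional Repair Strategy]
\label{Def:PRS}
Let the target $w\in\mathcal{W}$ satisfy
\begin{align}
\lceil s\underline{w}_i\rceil\leq sw_i\leq\lfloor s\overline{w}_i\rfloor,\qquad i\in[n].
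\label{Eq:Round}
\end{align}
Give each real or dummy user a quota $k_i\in\{\lfloor sw_i\rfloor,\lceil sw_i\rceil\}$, so that the quotas sum to $Ns$. Let $r_i$ be the unused quota of user $i$, and let $\tau$ be the number of slots left, including the current one. In slot $t$, the proportional repair strategy (PRS) acts as follows.
\begin{enumerate}
\item Apply the optimal stationary rule to $R_t$. Complete its choice with uniformly chosen dummies to a set $\mathcal{X}_t$ of $N$ users, called the proposal.
\item If $r_i\geq1$ for all $i\in\mathcal{X}_t$ and $r_i\leq\tau-1$ for all $i\notin\mathcal{X}_t$, activate $\mathcal{X}_t$.
\item Otherwise, refuse the proposal and activate a systematic sample with probabilities $r_i/\tau$, drawn with fresh randomness.
\end{enumerate}
\end{Definition}

\begin{Proposition}
The PRS is an $s$-scheduler.
\end{Proposition}

\begin{proof}
The relations $0\leq r_i\leq\tau$ and $\sum_ir_i=N\tau$ hold initially, and they make Step 3 well defined. Steps 2 and 3 both activate exactly $N$ users, including all users with $r_i=\tau$ and none with $r_i=0$. So the relations are preserved, and user $i$ is activated exactly $k_i$ times. By \eqref{Eq:Round}, the demands are met.
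\end{proof}

To analyze the refusals, we attach two \emph{counters} to user $i$. The presence counter has value $r_i$ and rate $v=w_i^*$, and it is \emph{hit} by the proposals which contain $i$. The absence counter has value $\tau-r_i$ and rate $v=1-w_i^*$, and it is hit by the other proposals.

Let $K_t$ be the value of a counter after $t$ slots. The proposal in slot $t+1$ hits it with probability $v$, independently of the past. If the proposal is accepted, the counter drops by one exactly when it is hit. If the proposal is refused, the counter drops by one with probability $K_t/(s-t)$.

A set $\mathcal{V}$ is \emph{blocked at time $t$} if it hits a counter with $K_t=0$. These are exactly the sets which would be refused in slot $t+1$. Let $B_t$ be the number of refusals in the first $t$ slots. The next proposition charges each refusal as one additional Bernoulli trial, although refusals depend on all counters and on the current proposal.

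\begin{Proposition}
\label{Prop:Counter}
Consider a counter with rate $v$ and $K_0\geq q-1$. Let $0\leq t<s$, $b\geq0$ and $\bar v>0$, and suppose that $q-uv\leq\bar v(s-u)$ for $0\leq u\leq t$. Then, for every $\theta\geq0$,
\[
P(K_t=0,\ B_t\leq b)\leq e^{1-\theta(q-1)}\,M_v^{\,t}\,M_{\bar v}^{\,b}.
\]
\end{Proposition}

\begin{proof}
The right side is at least $e^{1-\theta(q-tv)}\geq e^{1-\theta\bar v(s-t)}$. We may therefore assume that $\theta\bar v(s-t)\geq1$.

Put $C_u=q-K_u$ and $W_u=e^{\theta C_u}+M_v^u$. If slot $u+1\leq t$ is refused, the counter drops with probability
\[
x=\frac{q-C_u}{s-u}\leq\bar v+\frac{(uv-C_u)^+}{s-u}\leq\bar v\,e^{\theta(uv-C_u)^+}.
\]
Hence $xe^{\theta C_u}\leq\bar v\max\{e^{\theta C_u},e^{\theta uv}\}\leq\bar v(e^{\theta C_u}+M_v^{u+1})$. Given the past and a refused proposal, the mean of $W_{u+1}$ is therefore
\[
e^{\theta C_u}+(e^\theta-1)xe^{\theta C_u}+M_v^{u+1}\leq M_{\bar v}\big(e^{\theta C_u}+M_v^{u+1}\big).
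\]
Let $\chi$ indicate that the proposal hits the counter. Whether the proposal is accepted or refused, we obtain
\[
\E\big(W_{u+1}M_{\bar v}^{-B_{u+1}}\,\big|\,\text{past},\mathcal{X}_{u+1}\big)\leq\big(e^{\theta(C_u+\chi)}+M_v^{u+1}\big)M_{\bar v}^{-B_u}.
\]
The average of the right side over the proposal is $M_vW_uM_{\bar v}^{-B_u}$. Since $W_0\leq2e^\theta$, induction gives $\E(W_tM_{\bar v}^{-B_t})\leq2e^\theta M_v^t$. On the event in question, $W_tM_{\bar v}^{-B_t}\geq e^{\theta q}M_{\bar v}^{-b}$, and Markov's inequality completes the proof.
\end{proof}

The restriction $B_t\leq b$ is removed as follows. Let $U_{PRS}$ be the expected utility per slot of the PRS.

\begin{Proposition}
\label{Prop:Sum}
Let $t_1<s$ and $b,c,h>0$ be real numbers. Suppose that, for all integers $0\leq t\leq t_1$ and all sets $\mathcal{V}$ proposed with positive probability,
\[
P(\mathcal{V}\text{ is blocked at time }t,\ B_t\leq b)\leq f(t):=ce^{-(t_1-t)/h}.
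\]
Then
\[
1-\frac{U_{PRS}}{U^*}\leq\frac{s-t_1+c(1+h)(1+h/b)}{s}.
\]
\end{Proposition}

\begin{proof}
If $B_t>b$, then more than $b$ of the indices $u<t$ have $B_u\leq b$ and a refusal in slot $u+1$. Proposals are independent of the past, so for $t\leq t_1$ Markov's inequality gives
\[
P(B_t>b)\leq\frac1b\sum_{u<t}f(u)\leq\frac hb f(t).
\]
Thus every possible proposal is blocked at time $t$ with probability at most $(1+h/b)f(t)$. The family of blocked sets is independent of $(R_{t+1},\mathcal{X}_{t+1})$, and utilities are nonnegative. So slot $t+1$ earns at least $(1-(1+h/b)f(t))U^*$ in expectation. Finally, $\sum_{t\leq t_1}f(t)\leq c(1+h)$, and at most $s-t_1$ of the indices $0,\dots,s-1$ exceed $t_1$.
\end{proof}

We can now prove the main guarantee. Its hypothesis holds whenever all $s\underline{w}_i$ and $s\overline{w}_i$ are integers. It also holds whenever $s\epsilon\geq1$, which includes every case in which \eqref{Eq:Old} is positive.

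\begin{Theorem}
\label{Th:Main}
Suppose that $w^*$ satisfies \eqref{Eq:Round}, and let $\kappa=\kappa(w^*)$ and $\Phi=\Phi(w^*)$. The PRS with target $w^*$ satisfies
\[
\frac{U_s^*}{U^*}\geq\frac{U_{PRS}}{U^*}\geq1-\Phi-\frac{4}{\sqrt{\kappa}}\geq1-\frac{\sqrt{2\ln N}+4}{\sqrt{\kappa}}.
\]
\end{Theorem}

\begin{proof}
The last inequality is Proposition \ref{Prop:I}(iv). Users who are not free never block a proposal, and we may assume $16\leq\kappa<\infty$. Put
\[
T=s\sqrt{2/\kappa},\qquad b=T/4,\qquad t_1=s-s\Phi-s/\kappa-b-2T.
\]
Fix an integer $0\leq t\leq t_1$. Let $z=2+(t_1-t)/T$ and $\delta=\Phi+z\sqrt{2/\kappa}$, so that $(1-\delta)s=t+b+s/\kappa$.

A counter of a free user has rate $v\geq\kappa/s$. Apply Proposition \ref{Prop:Counter} with $q=sv$ and $\bar v=v$, and use $e^\theta\leq M_v^{1/v}\leq M_v^{s/\kappa}$. By Proposition \ref{Prop:I}(i),
\begin{align}
P(K_t=0,\ B_t\leq b)\leq\inf_{\theta\geq0}e^{1-\theta sv}M_v^{(1-\delta)s}=e^{1-sI_v(\delta)}.
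\label{Eq:One}
\end{align}
Moreover, Proposition \ref{Prop:I}(iii) gives
\begin{align}
sI_{v_j}(\delta)\geq(\sqrt{\ln j}+z)^2,\qquad j\leq N'.
\label{Eq:Rank}
\end{align}

A proposal hits one counter of each user. Among the counters which it hits, at most $N$ are presence counters, and at most $2N$ are absence counters of users with $w_i^*>\frac12$. So it hits at most $\min\{3N,n'\}\leq3N'$ counters of free users with rates below $\frac12$, and these rates occupy distinct positions in the list $v_1,\dots,v_{n'}$. Since $I_v$ is nondecreasing in $v$, the sum of $e^{-sI_v(\delta)}$ over these counters is at most
\begin{align*}
3\sum_{j\leq N'}e^{-(\sqrt{\ln j}+z)^2}
\leq3e^{-z^2}\Big(1+\int_1^\infty e^{-2z\sqrt{\ln x}}\,\frac{dx}{x}\Big)
=3e^{-z^2}\Big(1+\frac{1}{2z^2}\Big).
\end{align*}

The other counters of free users which are hit have rates $1-v_j$, for distinct $j$. By Proposition \ref{Prop:I}(ii) and \eqref{Eq:Rank},
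\[
sI_{1-v_j}(\delta)\geq\frac{1-v_j}{v_j}\,sI_{v_{N'}}(\delta)\geq\frac{1-v_j}{v_j}(\ln N'+z^2).
\]
By \eqref{Eq:Elem} and $\sum_jv_j\leq N'$, these counters contribute at most $\sum_j2v_je^{-z^2}/N'\leq2e^{-z^2}$.

Since $z\geq2$, a union bound and \eqref{Eq:One} give
\[
P(\mathcal{V}\text{ is blocked at time }t,\ B_t\leq b)\leq15e^{-z^2}\leq0.275\,e^{-4(z-2)}.
\]
So Proposition \ref{Prop:Sum} applies with $c=0.275$ and $h=b$. Using $s\geq2\kappa$ and $\kappa\geq16$, we conclude that
\[
1-\frac{U_{PRS}}{U^*}\leq\Phi+\frac1\kappa+\frac{2.25\,T+0.55(1+T/4)}{s}\leq\Phi+\frac{1.3}{\kappa}+\frac{3.4}{\sqrt\kappa}\leq\Phi+\frac{4}{\sqrt\kappa}.\qedhere
\]
\end{proof}

Under inequality demands, $w^*$ depends on the distribution and $\kappa(w^*)$ may be small. Moving the target slightly toward the interior of $\mathcal{W}$ gives a guarantee which depends only on the demands.

\begin{Theorem}
\label{Th:Free}
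Suppose that all $s\underline{w}_i$ and $s\overline{w}_i$ are integers. For every $w^\circ$ in the relative interior of $\mathcal{W}$,
\[
\Delta_s\leq23\sqrt{\frac{\ln(9N)}{\kappa(w^\circ)}}.
\]
\end{Theorem}

\begin{proof}
Write $\kappa=\kappa(w^\circ)$ and $\alpha=\sqrt{8\ln(9N)/\kappa}$. We show that the PRS with target $(1-\alpha)w^*+\alpha w^\circ$ has relative loss at most $8\alpha$. A share which is $0$ or $1$ at $w^\circ$ is constant on $\mathcal{W}$, so users who are not free for $w^\circ$ never block a proposal. We may assume $0<\alpha\leq\frac18$, and then $\alpha s\geq\alpha\kappa\geq64$. Put $h=\alpha s$, $b=h/4$ and $t_1=s-2h$. Write an integer $0\leq t\leq t_1$ as $t=s-zh$, where $2\leq z\leq1/\alpha$.

Consider a counter with rate $v$ of a user who is free for $w^\circ$. Let $v'\geq\kappa/s$ be the corresponding number $w_i^\circ$ or $1-w_i^\circ$. Proposition \ref{Prop:Counter} applies with $q=s((1-\alpha)v+\alpha v')$ and $\bar v=v+v'$. Put
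\[
g=q-tv=h((z-1)v+v')\geq h\bar v.
\]
For $\theta\leq1$ we have $\ln M_v\leq v(\theta+\theta^2)$ and $\ln M_{\bar v}\leq2\bar v\theta$. Hence
\[
\ln P(K_t=0,\ B_t\leq b)\leq2-\theta g/2+sv\theta^2.
\]
Take $\theta=\min\{1,g/(4sv)\}$, with $\theta=1$ if $v=0$. The right side is then at most $2-\min\{g/4,\,g^2/(16sv)\}$. Now $g\geq\alpha\kappa\geq z\alpha^2\kappa$ and $g^2\geq4h^2(z-1)vv'\geq2zh^2vv'$. So both terms of the minimum are at least $z\alpha^2\kappa/8=z\ln(9N)$, and
\[
P(K_t=0,\ B_t\leq b)\leq e^2(9N)^{-z}.
\]
We use this bound for the at most $N$ presence counters hit by a proposal, and for the absence counters of the at most $8N$ users with $\max\{w_i^*,w_i^\circ\}>\frac14$.

Every other user has $k_i\leq1+tw_i^*+(s-t)/4$. Suppose that its absence counter is zero at time $t$ and that $B_t\leq b$. Then it has been activated $k_i-(s-t)$ times. So the number $Y_i\sim\Bin(t,w_i^*)$ of proposals which contained it satisfies
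\[
Y_i\leq k_i-(s-t)+b\leq tw_i^*-(s-t)/2.
\]
Since $(s-t)^2/(8s)\geq z\ln(9N)$, Equations \eqref{Eq:Chernoff} and \eqref{Eq:Elem} bound the probability of this event by $w_i^*(9N)^{-z}$.

Summing over all counters gives
\[
P(\mathcal{V}\text{ is blocked at time }t,\ B_t\leq b)\leq(9e^2+1)N(9N)^{-z}\leq(9N)^{2-z}\leq e^{-(t_1-t)/h}.
\]
Proposition \ref{Prop:Sum} with $c=1$ bounds the relative loss by $2\alpha+5(1+\alpha s)/s\leq8\alpha$.
\end{proof}

\begin{Remark}
When the slack $\epsilon$ is positive, a routine argument already improves the order of \eqref{Eq:Old}. Assume $s\epsilon\geq1$ and fix a slot. If the TBS counts over the other $s-1$ slots are all within $s\epsilon-1$ of their means, then the TBS meets the demands and the ATBS agrees with it throughout the window. This event is independent of the fixed slot. By Hoeffding's inequality, the relative loss is at most $2n\exp(-2(s\epsilon-1)^2/s)$. For a fixed setup and distribution, slow convergence can therefore occur only when $\epsilon=0$.
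\end{Remark}

\section{Optimal Rates of Convergence}
\label{Sec:Rate}

In this section, we compare the converse with the performance of the PRS. The first consequence concerns arbitrary quotas.

\begin{Corollary}
\label{Cor:Order}
For all setups satisfying \eqref{Eq:Full} and all $\gamma\in(0,1)$,
\begin{align}
(1-\gamma)\Phi(w)-\frac{C_\gamma}{\sqrt{k_1}}\leq\Delta_s\leq\Phi(w)+\frac{4}{\sqrt{k_1}}.
\label{Eq:Both}
\end{align}
Moreover,
\[
\Delta_s\asymp\min\Big\{1,\ \max_{j\leq N}\sqrt{\frac{\ln(2j)}{k_j}}\Big\}.
\]
\end{Corollary}

\begin{proof}
Here $w^*=w$, so \eqref{Eq:Both} follows from Theorems \ref{Th:Conv} and \ref{Th:Main}. Taking $\gamma=\frac12$ and using $\Delta_s\geq1/\sqrt{40k_1}$ gives $\Delta_s\asymp\Phi(w)+1/\sqrt{k_1}$. Proposition \ref{Prop:I}(iv) converts this to the stated form.
\end{proof}

For equal demands, a relative loss of at most a small $\delta$ on all distributions thus requires, and is achieved by, a feasible window-length of order $n\ln(2N)/(N\delta^2)$. The next corollary identifies the constant.

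\begin{Corollary}
\label{Cor:Sharp}
Let $n\geq2N$, and let every user be active in exactly $k=sN/n$ slots. If $N\to\infty$ and $k\to\infty$ in any manner, then
\[
\Delta_s=(1+o(1))\,\delta_s(N/n,\ln N),
\]
and the worst-case relative loss of the PRS has the same asymptotic value. In particular:
\begin{enumerate}
\item[(i)] If $k/\ln N\to\infty$, then $\Delta_s=(1+o(1))\sqrt{2(1-N/n)\ln N/k}$.
\item[(ii)] If $k/\ln N\to a\in(0,\infty)$ and $N/n\to0$, then $1-\Delta_s$ tends to the root $\rho\in(0,1)$ of
\[
a(\rho-1-\ln\rho)=1.
\]
\end{enumerate}
\end{Corollary}

\begin{proof}
We have $\Phi=\delta_s(N/n,\ln N)$, and $\Phi\sqrt{k}\to\infty$ by Proposition \ref{Prop:I}(iv). The first claim follows from \eqref{Eq:Both} and Theorem \ref{Th:Main}. In case (i), $\Phi\to0$, so the factor $\Gamma$ of Proposition \ref{Prop:I}(ii) tends to one. In case (ii), Equation \eqref{Eq:Int} shows that $sI_{N/n}(\delta)/\ln N\to a(-\delta-\ln(1-\delta))$ for each $\delta<1$. This limit increases strictly and continuously from $0$ to $\infty$, which gives the claim.
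\end{proof}

For instance, in the regime of part (ii), guaranteeing $50\%$, $80\%$ and $90\%$ of the long-term utility takes about $5.2\ln N$, $43\ln N$ and $187\ln N$ activations per user and window. Equal demands with $n/2<N<n$ reduce to the case above: only sets of exactly $N$ users can be activated, so taking complements replaces $N$ by $n-N$.

\begin{Remark}
\label{Rem:Pack}
The bounds \eqref{Eq:Both} also hold for packing demands $\underline{w}=0$ and $\overline{w}=w$, where $0<w_1\leq\cdots\leq w_n\leq\frac12$ and $k_i=sw_i\in\mathbb{N}$. Here $\sum_iw_i$ is unrestricted, and $\Phi(w)$ is read as $\max_{j\leq N}\delta_s(w_j,\ln j)$.

For the converse, the sum of the demands was used only to show that $U^*=\E H$ in Proposition \ref{Prop:Req}, and now the rule $\mathcal{X}=\mathcal{G}$ shows this. For the upper bound, activate the choice of the stationary rule when it fits, and stay idle otherwise. By Chernoff's bound, a set is blocked at time $t$ with probability at most $\sum_{j\leq N}e^{-sI_{w_j}(1-t/s)}$. The proofs of Proposition \ref{Prop:Sum} and Theorem \ref{Th:Main} then apply with this estimate in place of \eqref{Eq:One}.
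\end{Remark}

\section{Conclusion}
\label{Sec:Conc}

We have bounded the cost of short-term temporal fairness for nonnegative i.i.d.\ utilities and demands which amount to whole numbers of slots, without any slack and without dependence on the number of virtual users. For equality demands which fill the system and are at most $1/2$, we have determined the worst-case cost up to universal constants. For equal demands of this kind, the proposed scheduler has the optimal leading term as the group size and the quota grow. The exact constant for bounded $N$ remains open, as does a matching converse for general two-sided inequality demands. Channels which are correlated over time are a further direction for study.

\end{document}
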